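# Single-Edge Deviations Cannot Settle the Tree Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network creation game, $n$ agents buy edges at price $\alpha$, and each also pays its total distance to the others. The tree conjecture asserts that every Nash equilibrium is a tree if $\alpha>n$. Dippel and Vetta proved this for $\alpha>2n$, using deviations that sell several edges at once. We show that such deviations are indispensable in almost all of the remaining range. For large $n$ and every $\alpha$ between $n+O(1)$ and $\frac{361}{182}n-O(1)\approx1.98n$, we construct a connected network with cycles in which no agent gains by selling at most one edge and buying any number of new ones. Thus the tree conjecture is false for greedy equilibria. Conversely, every connected greedy equilibrium is a tree if $\alpha\ge3n$. The proof needs only the two local deviations behind the degree-two lemma of Dippel and Vetta, and for these deviations the constant $3$ cannot be lowered below $\frac{59}{21}\approx2.81$. Our examples are not Nash equilibria, so the original conjecture remains open.

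## 1 Introduction

A proof that equilibrium networks are trees starts from a cycle and finds an agent with a profitable change of strategy. Progress on the tree conjecture has come from choosing these changes with increasing care. This paper asks which of them are needed.

### 1.1 The Network Creation Game

The game is due to Fabrikant et al. [8]. A *network* is a connected graph $G$ on $n$ vertices in which every edge is bought by one of its ends. We write $u\to v$ if $u$ buys $uv$. Edges can be used in both directions. Vertex $u$ pays $\alpha$ for each edge it buys, plus its *connection cost* $D(u)=\sum_v d(u,v)$.

In a *deviation*, one vertex sells some of its edges and buys some new ones. The deviation is *improving* if the cost of that vertex strictly falls. A *Nash equilibrium* is a network with no improving deviation.

Finding a best deviation is NP-hard [8]. Lenzner [9] therefore introduced *greedy equilibria*, in which no purchase, deletion or swap of a single edge is improving. In a *$k$-local greedy equilibrium*, defined by Cord-Landwehr and Lenzner [5], this is required only when the new edge, if any, goes to a vertex within distance $k$.

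### 1.2 The Tree Conjecture

The tree conjecture says that all Nash equilibria are trees when $\alpha>n$. Mamageishvili et al. [10] found equilibria with cycles at $\alpha=n-3$. Albers et al. [1] proved the tree property for $\alpha\ge12n\lceil\log n\rceil$, and Mihalák and Schlegel [11] gave the first linear bound. After improvements in [10, 3, 4], Dippel and Vetta reached $\alpha>3n-3$ [6] and then $\alpha>2n$ [7].

The proof in [7] has two kinds of ingredients. In the first, a vertex sells two or three edges and buys one. This is how min-cycles are shown to be directed, a step that fails below roughly $2n$. The second is a lemma on vertices of degree two [7, Section 2.3], which the authors single out as a tool for further progress. It uses just two deviations:

- the *deletion* of one edge;
- the *slide*, in which $u$ swaps $u\to y$ for $u\to y_1$. Here $uy$ lies in a biconnected component in which the only neighbours of $y$ are $u$ and $y_1$.

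Both are 2-local greedy moves. It is natural to hope that the step which fails can be replaced by a better analysis of such moves.

Less is known about the weaker equilibria. A greedy equilibrium that is a tree is a Nash equilibrium [9, Theorem 2]. If agents may combine arbitrarily many 2-local moves, the resulting equilibria are Nash equilibria for $\alpha\ge12n\log n$ [5, Theorem 10]. We know of no earlier linear bound for greedy equilibria, and of no family of greedy equilibria with cycles at $\alpha\ge(1+\varepsilon)n$. The closest barrier result is in [10], which shows that an analysis of simple deviations by the vertices of one cycle cannot reach the bound $n$.

### 1.3 Our Contribution

Our main result is a construction.

**Theorem 1.** *There is a constant $C$ such that the following hold for all $n\ge C$ and $\alpha\ge n+C$.*

*(a) If $\alpha\le\frac{361}{182}n-C$, there is a non-tree network in which no deviation that sells at most one edge is improving. In particular, it is a greedy equilibrium.*

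*(b) If $\alpha\le\frac{59}{21}n-C$, there is a non-tree 3-local greedy equilibrium.*

*(c) If $\alpha\le\frac{15}{7}n-C$, there is a non-tree network in which no deviation that sells at most one edge saves more than $C$.*

By (a), any proof of the tree conjecture for $\alpha>1.98n$ must have some vertex sell two edges at once. By (b), the theorem of [7] is false for 3-local greedy equilibria. By (c), a proof of that theorem that sold only one edge at a time could not tolerate even constant additive errors.

Our second result shows that (b) is within seven percent of optimal.

**Theorem 2.** *Let $\alpha\ge3n$. A network in which no deletion and no slide is improving is a tree. In particular, every 2-local greedy equilibrium, and hence every greedy equilibrium, is a tree.*

With [9, Theorem 2], it follows that greedy equilibria and Nash equilibria coincide for $\alpha\ge3n$. The table summarises the picture for large $n$.

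| Equilibrium | Cycles occur at | Only trees for |
|---|---|---|
| Nash | $\alpha=n-3$ [10] | $\alpha>2n$ [7] |
| greedy | $\alpha=1.98n$ | $\alpha\ge3n$ |
| 2- or 3-local greedy | $\alpha=2.80n$ | $\alpha\ge3n$ |

The networks in Theorem 1 are subdivided generalised polygons with pendant leaves. Attaching leaves to a small core is a standard device; see, for example, [9]. Lenzner [9] also observed that selling two edges and buying one can destabilise a greedy equilibrium. Other finite geometries were used to build Nash equilibria with $\alpha=o(n)$ by Albers et al. [1] and Alimi et al. [2].

For Theorem 2 we grow a ball around each vertex. An edge that is costly to delete remains a bridge of these balls for a long time, on average. But a ball cannot have many more bridges than it has edges leaving it.

### 1.4 Overview of Paper

Section 2 collects facts about generalised polygons and biconnected components. Section 3 proves Theorem 1, and Section 4 proves Theorem 2. These two sections can be read independently.

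## 2 Preliminaries

Section 2.1 prepares the construction. Sections 2.2 and 2.3 prepare the upper bound. We write $s_+=\max(s,0)$.

### 2.1 Generalised Polygons

A *generalised $m$-gon of order $q$* is a $(q+1)$-regular bipartite graph $B$ of diameter $m$ and girth $2m$. We use $K_{3,3}$, the Heawood graph (the incidence graph of the Fano plane), and generalised hexagons of orders 2 and 3. Generalised hexagons exist for every prime power order [12].

Let $N=|V(B)|$ and let $\delta$ denote distance in $B$. Two vertices are *opposite* if their distance is $m$, and *near* otherwise. A path of length less than $m$ is the unique shortest path between its ends. A path of length $m$ joins opposite vertices.

For an edge $ab$, let $A$ be the set of vertices closer to $a$ than to $b$. It has $q^i$ vertices at distance $i$ from $a$ for $0\le i<m$. These form *level* $i$ and make up all of $A$. The same holds for the complement of $A$ with $b$ in place of $a$. Hence $|A|=N/2$, and every vertex has $q^{m-1}$ opposite vertices. By the girth condition:

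$$\text{if }x\notin A\text{ and }\delta(b,x)=i,\text{ then every }a\text{–}x\text{ path avoiding }ab\text{ has length at least }2m-1-i.\tag{1}$$

A *site* is a vertex of $B$ or the midpoint of an edge. For the midpoint $z$ of $ab$ and $x\in V(B)$, put $\delta(z,x)=\frac12(\delta(a,x)+\delta(b,x))$. As $B$ is bipartite, this equals $\frac12+\min(\delta(a,x),\delta(b,x))$. Define

$$\rho=\sum_{i=0}^{m-1}q^i(2m-1-2i),\qquad\lambda=\rho-N+2q^{m-1}.$$

**Lemma 3.** *For all sites $y,z$, with sums over $x\in V(B)$,*
$$\sum_x\delta(z,x)=mN-\rho\qquad\text{and}\qquad\sum_x(\delta(y,x)-\delta(z,x))_+\le\lambda.$$

*Proof.* By linearity and convexity we may assume that $y$ and $z$ are vertices. Counting levels on both sides of an edge at $z$ gives $\sum_x(m-\delta(z,x))=\rho$. Each term of the second sum is at most $m-\delta(z,x)$. It is at most $m-\delta(z,x)-1$ if $x$ is near both $y$ and $z$, and there are at least $N-2q^{m-1}$ such $x$. ∎

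The parameters of our four polygons are as follows.

| $B$ | $m$ | $q$ | $N$ | $\rho$ | $\lambda$ | $[2\lambda/N,\ 2\rho/N]$ |
|---|---|---|---|---|---|---|
| $K_{3,3}$ | 2 | 2 | 6 | 5 | 3 | $[1,\ 5/3]$ |
| Heawood graph | 3 | 2 | 14 | 15 | 9 | $[9/7,\ 15/7]$ |
| hexagon of order 2 | 6 | 2 | 126 | 177 | 115 | $[115/63,\ 59/21]$ |
| hexagon of order 3 | 6 | 3 | 728 | 722 | 480 | $[120/91,\ 361/182]$ |

### 2.2 Biconnected Components

Throughout Sections 2.2, 2.3 and 4, we assume that $\alpha\ge3n$, that no deletion or slide in $G$ is improving, and that $H$ is a biconnected component of $G$ containing a cycle. Degrees and neighbours refer to $H$.

Every vertex of $G$ has a unique closest vertex in $H$. Let $w(x)\ge1$ count the vertices whose closest vertex is $x$, and put $w(X)=\sum_{x\in X}w(x)$. Then $w(V(H))=n$.

For an edge $e=(u\to v)$ of $H$, let $g_e$ be the length of a shortest cycle through $e$. For $x\in V(H)$, let $c_e(x)=d_{H-e}(u,x)-d(u,x)$. Since deleting $e$ is not improving,

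$$3n\le\sum_{x\in V(H)}w(x)\,c_e(x).\tag{2}$$

Now $c_e(x)\le g_e-2$ and $c_e(u)=0$, so $g_e\ge6$. In particular, every path of length at most three in $H$ is a shortest path.

Suppose that $u\to y$ in $H$, where $y$ has degree two and its other neighbour is $y_1$. Define
$$R(uy)=\{x\in V(H):d(u,x)=2+d(y_1,x)\}.$$
This set contains the last two vertices of any path $u,y,y_1,y_2$. The next lemma is the degree-two lemma of [7], stated without any condition on who buys $yy_1$.

**Lemma 4** [7]. *Let $e=(u\to y)$, where $y$ has degree two, and let $R=R(uy)$. Then $c_e$ vanishes outside $R\cup\{y\}$, and*
$$w(R)\le w(y),\qquad(g_e-3)\,w(y)\ge\tfrac32n.$$

*Proof.* A shortest path from $u$ that uses $e$ ends in $R\cup\{y\}$. The slide brings $R$ one step closer to $u$, moves $y$ one step away, and increases no other distance in $H$. So $w(R)\le w(y)$. On $R$ we have $c_e\le g_e-4$. Thus (2) gives $3n\le(g_e-2)w(y)+(g_e-4)w(R)\le(2g_e-6)w(y)$. ∎

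### 2.3 Threads

A *branch vertex* has degree at least three. A *thread* is a path between two branch vertices whose inner vertices have degree two. A vertex of degree two is a *source* if it buys both of its edges, and a *head* otherwise. A head that buys neither edge is a *sink*.

**Lemma 5.** *$H$ is not a cycle, so its edges are partitioned into threads. A thread has at most two sources. If it has two, they are the neighbours of a sink.*

*Proof.* Suppose that $H$ is a cycle. Take a head $y$ of minimum weight and a path $u\to y,y_1,y_2$. One of $y_1,y_2$ is a head, yet $w(y)\ge w(y_1)+w(y_2)$ by Lemma 4. This is impossible.

Next, let a sink $y$ be adjacent to a head $p$. Then there is a path $u\to p\to y\leftarrow u'$. Lemma 4 applied to $up$ and $u'y$ gives $w(p)>w(y)>w(p)$. So every neighbour of a sink that has degree two is a source.

Between two consecutive sinks $y,y'$ of a thread there is exactly one source, which is therefore adjacent to both. The other edges into $y$ and $y'$ then give $w(y)>w(y')>w(y)$. Hence a thread has at most one sink. Since there is a sink between any two of its sources, the lemma follows. ∎

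For a thread $P$, let $\ell(P)$ be its length and $P^\circ$ its set of inner vertices. Let $g_P$ be the common value of $g_e$ on its edges. A thread of the form $a\leftarrow v\to y\leftarrow v'\to b$ is a *zigzag*.

## 3 The Tree Conjecture Fails for Greedy Equilibria

We first reduce the stability of our networks to one inequality in the polygon. We then check that inequality for each of the four polygons.

### 3.1 The Construction

Given $B$ and $n$, subdivide each edge of $B$ by a midpoint, and let the midpoint buy both of its edges. Put $W=\lfloor(n-|E(B)|)/N\rfloor$. Attach $W-1$ or $W$ leaves to each $x\in V(B)$, with the edges bought by $x$, so that the resulting network $G$ has $n$ vertices.

The *group* of $x$ consists of $x$ and its leaves. Constants in $O(1)$ depend only on $B$, so $n=NW+O(1)$. For a vertex $z$ of $G$, let $\bar z$ be its neighbour if $z$ is a leaf, and $z$ itself otherwise. Thus $\bar z$ is a site, and $d(\bar z,x)=2\delta(\bar z,x)$ for $x\in V(B)$.

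For an ordered edge $ab$ and a site $z$, define
$$\Phi_{ab}(z)=\sum_{x\in A}(\delta(z,x)-\delta(a,x))_+.$$
Then $\Phi_{ab}(b)=N/2$, and all values are multiples of $\frac12$. By convexity, the value at a midpoint is at most the average of the values at the two ends.

**Lemma 6.** *Let $C$ be large in terms of $B$, let $n\ge C$, and let $\frac{2\lambda}{N}n+C\le\alpha\le\frac{2\rho}{N}n-C$.*

*(i) No deletion of one edge is improving, and neither is any deviation that only buys edges.*

*(ii) If the midpoint $u$ of $ab$ swaps $ub$ for $uz$, its cost rises by at least $W(N-2\Phi_{ab}(\bar z))-O(1)$. The swap is not improving if $\bar z=b$ or if $\Phi_{ab}(\bar z)<N/2$.*

*(iii) If $\Phi_{ab}(z)\le N/2$ for all $ab$ and all sites $z$, then no deviation that sells one edge and buys at least two is improving.*

*Proof.* Suppose that $u$ sells at most one edge and buys edges to a set $Z$. Giving up an edge to a leaf disconnects $G$. So if an edge is sold, we may assume that $u$ is the midpoint of $ab$ and sells $ub$. Let $d'$ denote distance after the sale alone, and put
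$$L(Z)=\sum_{y\in V(G)}\min\Big(d'(u,y),\ 1+\min_{z\in Z}d(\bar z,y)\Big).$$

A new shortest path from $u$ uses at most one new edge, at its start. Also, $d(z,y)\ge d(\bar z,y)$ unless $y=z$, when the difference is at most one. So the new connection cost of $u$ is at least $L(Z)-|Z|$.

Suppose that nothing is sold, or that $Z\ne\emptyset$. Then there is a site $s$ such that each term of $L(Z)$ is at most $1+d(s,y)$. Take $s=\bar u$ in the first case, and $s=\bar z_1$ for any $z_1\in Z$ in the second. By Lemma 3, adding a vertex $z$ to $Z$ then lowers $L$ by at most
$$\sum_y(d(s,y)-d(\bar z,y))_+\le2\lambda W+O(1).\tag{3}$$

(i) If nothing is sold, then by (3) the cost rises by at least $|Z|(\alpha-2\lambda W-O(1))\ge0$. Suppose instead that $u$ deletes $ub$. Take $x\notin A$ with $\delta(b,x)=i$. By (1), the distance to each member of its group rises by at least $2(2m-1-2i)$. The total rise is at least $2\rho W\ge\alpha$.

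(ii) For $x\in V(B)$ we have $d(u,x)=1+2\delta(b,x)$, reduced by 2 if $x\in A$. The term of $x$ in $L(\{z\})$ is $1+2\delta(\bar z,x)$, reduced by $2(\delta(\bar z,x)-\delta(a,x))_+$ if $x\in A$. Here we use that $d'(u,x)\ge1+2m$ for $x\notin A$, by (1). For the leaves of $x$, both quantities are larger by one. Lemma 3 gives $\sum_x\delta(b,x)=\sum_x\delta(\bar z,x)$, and so
$$L(\{z\})-D(u)\ge W\big(N-2\Phi_{ab}(\bar z)\big)-O(1).\tag{4}$$
If $\Phi_{ab}(\bar z)<N/2$, the right side is at least $W-O(1)$, so the swap is not improving. If $z$ is a leaf of $b$, the swap brings only $z$ closer, by one step. It moves the rest of the group of $b$ farther away, so again it is not improving.

(iii) Apply (4) to one member of $Z$ and (3) to the others. The cost rises by at least $(|Z|-1)(\alpha-2\lambda W-O(1))-O(1)\ge0$. ∎

### 3.2 Swaps in the Four Polygons

Fix $ab$ and write $\Phi=\Phi_{ab}$. Call the vertices in the colour class of $a$ *points*, and the others *lines*. We use only the parameters $m$ and $q$, so each argument applies to both orders of every edge. By convexity, it is enough to bound $\Phi$ on vertices.

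**Observation 7.** *In $K_{3,3}$, every site $z\ne b$ has $\Phi(z)<N/2$. In the Heawood graph, every site has $\Phi(z)\le N/2$.*

*Proof.* In $K_{3,3}$ we have $\Phi(a)=0$, and $\Phi(z)=2<3$ for every vertex other than $a$ and $b$.

In the Heawood graph, $A$ consists of $a$, two lines through $a$, and their four other points. We list the contributions of these three levels. A point $z$ has $\Phi(z)\le2+4+0$. A line $z\ne b$ through $a$ has $\Phi(z)=1+1+2$. A line not through $a$ contains two of the four points, so it has $\Phi(z)=3+2+2=7$. ∎

**Observation 8.** *In a hexagon of order 2, we have $\Phi(z)<N/2$ for every site $z\ne b$ that is an end or the midpoint of an edge at $a$ or $b$.*

*Proof.* Here $N/2=63$ and $\Phi(a)=0$. If $z\ne b$ is adjacent to $a$, then each $x\in A$ contributes at most 1, and $x=z$ contributes nothing. If $z\ne a$ is adjacent to $b$, then the 31 vertices on levels $0,\dots,4$ contribute at most 2 each. Level 5 consists of lines, which are within distance 5 of the point $z$ and contribute nothing. ∎

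The hexagon of order 3 gives the constant in Theorem 1(a). For this polygon every swap must be considered.

**Lemma 9.** *In a hexagon of order 3, every site $z\ne b$ has $\Phi(z)<N/2=364$.*

*Proof.* The levels of $A$ have sizes $1,3,9,27,81,243$, so $A$ has 91 points and 273 lines. A vertex on level $i$ contributes at most $6-i$ to $\Phi(z)$, and at most $5-i$ if it is near $z$. As $\sum_{i=0}^53^i(6-i)=543$, we obtain
$$\Phi(z)\le543-\nu,\tag{5}$$
where $\nu$ is the number of vertices of $A$ near $z$.

*Case 1: $z$ is a point.* All lines are near $z$, so $\nu\ge273$ and (5) suffices.

*Case 2: $z$ is a line that meets $b$ in a point other than $a$.* Then $\delta(z,a)=3$, so the 40 vertices on levels $0,\dots,3$ contribute at most 3 each. The lines on level 3 are opposite $z$. Hence each point on level 4 is at distance 5 from $z$ and contributes 1. Such a point has a neighbour at distance 4 from $z$, which must be one of its three neighbours on level 5. So at most 162 lines on level 5 contribute, each giving 1. Thus $\Phi(z)\le120+81+162=363$.

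*Case 3: $z$ is any other line.* All 91 points of $A$ are near $z$. There are $1+12+108=121$ lines near $z$. We show that at most 31 of them lie outside $A$. Then $\nu\ge181$, and (5) gives $\Phi(z)\le362$.

Let $p\ne a$ be a point of $b$, and let $y\ne b$ be a line through $p$. The *family* of $y$ consists of $y$ and the nine lines that meet it in a point other than $p$. The lines outside $A$ are $b$ together with nine families, three at each choice of $p$. Since $z$ does not pass through $p$, we have $\delta(z,p)\in\{3,5\}$.

A point at distance 5 from $z$ lies on exactly one line near $z$. A point at distance 3 lies on four such lines. This gives the following counts.

- Suppose $\delta(z,p)=5$. If $y$ is opposite $z$, its family has 3 near lines, one through each of its other points. Otherwise $\delta(z,y)=4$, exactly one point of $y$ is at distance 3 from $z$, and the family has 4 near lines. So the families at $p$ have 9 near lines in total if $b$ is near $z$, and 10 if $b$ is opposite $z$.
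- Suppose $\delta(z,p)=3$. One line through $p$ is at distance 2 from $z$, and the others are at distance 4. If $\delta(z,y)=4$, then $y$ is the only near line in its family. So the families at $p$ have 3 near lines in total if $\delta(z,b)=2$, and at most $10+1+1=12$ otherwise.

If $\delta(z,b)=2$, the number of near lines outside $A$ is $1+3\cdot3=10$. If $\delta(z,b)=4$, at most one $p$ is at distance 3, and the number is at most $1+12+9+9=31$. If $\delta(z,b)=6$, it is 30. ∎

*Proof of Theorem 1.* For (a), apply Lemma 6 to $K_{3,3}$ and to the hexagon of order 3, using Observation 7 and Lemma 9. The intervals $[1,\frac53]$ and $[\frac{120}{91},\frac{361}{182}]$ overlap, so for large $n$ these two networks cover the stated range.

For (b), add the hexagon of order 2, whose interval starts at $\frac{115}{63}<\frac{361}{182}$. If $z$ is within distance 3 of the midpoint of $ab$, then $\bar z$ is $b$ or is covered by Observation 8. So parts (i) and (ii) of Lemma 6 exclude all improving 3-local greedy moves.

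For (c), add the Heawood graph instead. By Observation 7 and Lemma 6, among deviations that sell at most one edge only a swap can be improving, and it saves $O(1)$. ∎

**Remark.** These networks are not Nash equilibria for $\alpha\ge n+C$. Choose $z\in A$ opposite $b$. Removing $ab$ from $B$ changes no distance from $z$. So, by Lemma 3, the midpoint of $ab$ can sell both its edges and buy one to $z$ while raising its connection cost by only $n+O(1)$. This is the type of deviation used in [4, 7] to show that min-cycles are directed.

## 4 Deletions and Slides Suffice for $\alpha\ge3n$

We return to the assumptions of Section 2.2 and derive a contradiction. Section 4.1 shows that each thread is a bridge of a growing ball for a long time. Section 4.2 bounds the total time for which threads can be bridges. We then compare the two estimates.

### 4.1 The Deficit of a Thread

Fix $x\in V(H)$. The *time* of an edge $yz$ is $\frac12(d(x,y)+d(x,z)+1)$. It lies between $\max(d(x,y),d(x,z))$ and $\min(d(x,y),d(x,z))+1$.

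For a thread $P$, let $t_P$ be the largest time of an edge of $P$. Let $\tau_P$ be the least $t$ such that $P$ lies on a cycle whose edges all have time at most $t$. Put
$$\beta_P(x)=\tau_P-t_P\ge0.$$

**Lemma 10.** *(i) $\tau_P\ge g_P/2$.*

*(ii) If $e=(u\to v)$ lies in $P$ and $c_e(x)>0$, then $c_e(x)\le2(\tau_P-d(x,u))$.*

*(iii) If $x\in P^\circ$ is at most $k$ steps along $P$ from each end, then $\beta_P(x)\ge g_P/2-k$.*

*Proof.* Take a shortest path tree $T$ of $H$ rooted at $x$. The fundamental cycle of a non-tree edge has length at most twice the time of that edge. Let $e$ be an edge of $P$. If $e\notin T$, then (i) follows at once.

Otherwise, a cycle attaining $\tau_P$ leaves the subtree below $e$ by a non-tree edge $yz$, with $y$ in the subtree. The fundamental cycle of $yz$ contains $e$, which proves (i).

If $c_e(x)>0$, then $e\in T$ and $u$ is its lower end. Walk from $u$ down to $y$, across to $z$, and up to $x$. This walk avoids $e$ and has length at most $2\tau_P-d(x,u)$, which proves (ii).

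Part (iii) follows from (i), since $t_P\le k$. ∎

Write $S_P=\sum_xw(x)\beta_P(x)$, and define the *deficit* of $P$ to be $\Delta(P)=\ell(P)\,n-S_P$.

**Lemma 11.** *If $P$ is not a zigzag, then $\Delta(P)\le g_P\,w(P^\circ)$. If $P$ is a zigzag with sink $y$, then*
$$\Delta(P)\le\tfrac76g_P\,w(y)\qquad\text{and}\qquad\Delta(P)\le g_P\,w(y)+\tfrac n4+\tfrac12w(y).$$

*Proof.* We drop the subscript $P$. Let $h$ be the number of heads in $P$. By Lemma 5, $\ell\le h+3$.

*Case 1: $h=0$.* Suppose $P$ is a single edge $e=(u\to v)$. If $c_e(x)>0$, then $t_P=d(x,u)$, so $c_e(x)\le2\beta(x)$ by Lemma 10(ii). Now (2) gives $S\ge\frac32n$, and so $\Delta\le0$.

Otherwise $P$ consists of two edges bought by a source $u$, and $t_P\le d(x,u)+1$. For each $x$, at most one of the two values $c_e(x)$ is positive, and it is at most $2\beta(x)+2$. Adding (2) for both edges gives $6n\le2S+2n$. Again $\Delta\le0$.

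*Case 2: $h=1$.* Let $y$ be the head and put $\omega=w(y)$. Sources are not adjacent, so $y$ is at most two steps from each end. Take an edge $e=(u\to y)$. If $c_e(x)>0$, then $t_P\le d(x,y)+2=d(x,u)+1$. Hence $c_e(x)\le2\beta(x)+2$.

If $\ell\le3$, then (2) and Lemma 4 give $3n\le2S+4\omega$. So $\Delta\le\frac32n+2\omega\le g\omega$, by Lemma 4 again.

If $\ell=4$, then $P$ is a zigzag with sources $v,v'$. The sets $R(vy)$ and $R(v'y)$ are disjoint and do not contain $y$. Let $R$ be their union, so $w(R)\le2\omega$. Adding (2) for the two edges into $y$ gives
$$6n\le2(g-2)\omega+2\sum_{x\in R}w(x)\beta(x)+4\omega.$$
Also $\beta(y)\ge g/2-2$. Therefore $S\ge3n-(g/2+2)\omega$, that is, $\Delta\le n+(g/2+2)\omega$. Both claimed bounds now follow from $(g-3)\omega\ge\frac32n$.

*Case 3: $h\ge2$ and $(h,\ell)\ne(2,5)$.* Let $\Omega\le n$ be the total weight of the heads. It suffices to show that $g\Omega+S\ge\ell n$. Lemma 10(iii) with $k=\ell-1$, followed by Lemma 4 for each head, gives
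$$g\Omega+S\ge\tfrac32(g-3)\Omega+\left(\tfrac{11}2-\ell\right)\Omega\ge\tfrac94hn+\left(\tfrac{11}2-\ell\right)\Omega.$$
If $\ell\le5$, the right side is at least $\frac94hn\ge\ell n$. If $\ell\ge6$, use $h\ge\ell-3$ and $\Omega\le n$ to bound it below by $\frac54(\ell-1)n\ge\ell n$.

*Case 4: $(h,\ell)=(2,5)$.* By Lemma 5, the inner vertices are $v\to y\leftarrow v'\to y'$. Put $\omega=w(y)$, $\omega'=w(y')$, $R=R(vy)$ and $R'=R(v'y')$. Since $y'\in R$, we have $\omega'\le\omega$, and so $\omega'\le n/2$.

Take $x\in R'\setminus R$. A shortest path from $v$ to $x$ avoids $v'$ and has length at most $d(v',x)+1$. The detour through $y$ and $v$ then shows that $c_{v'y'}(x)\le3$. Applying (2) to $v'y'$ gives
$$3n\le(g-2)w(R)+3w(R')\le(g-2)\omega+3\omega'.$$
We also have $g\omega'\ge\frac32n+3\omega'$ and $\beta(y)\ge g/2-3$. Together these give
$$g(\omega+\omega')+S\ge\tfrac32g\omega+g\omega'-3\omega\ge6n-\tfrac32\omega'\ge5n.\qquad∎$$

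### 4.2 Counting Bridges

We will sum the deficits over a part of $H$ with no small edge cuts. Call a vertex set a *pocket* if exactly two edges of $H$ leave it and it contains some, but not all, of the branch vertices. The complement of a pocket is a pocket.

If pockets exist, let $U$ be inclusion-minimal among pockets of weight at most $n/2$. Otherwise let $U=V(H)$. Put $K=H[U]$. In both cases:

$$\text{if }X\subseteq U\text{ contains some but not all branch vertices of }U\text{, at least three edges leave }X.\tag{6}$$

If $U$ is a pocket, the ends in $U$ of its two leaving edges are its *ports*. They are distinct because $H$ is biconnected. They are branch vertices, since a port of degree two could be removed from $U$. So $K$ is a union of threads.

Moreover, $K$ is connected and bridgeless. Indeed, suppose that a pocket $U$ splits into two non-empty sets with at most one edge between them. At least two edges leave each set. Hence each has exactly two leaving edges and contains a port, contrary to (6).

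Let $\gamma$ be the largest $g_P$ over the threads of $K$. For $x\in V(H)$ define
$$\sigma(x)=\sum_{P\subseteq K}\big(\ell(P)-\beta_P(x)\big),\qquad\text{so that}\qquad\sum_{P\subseteq K}\Delta(P)=\sum_{x\in V(H)}w(x)\sigma(x).\tag{7}$$

**Lemma 12.** *(i) If $U=V(H)$, then $\sigma(x)\ge\gamma+\beta_P(x)$ for every $x$ and every thread $P$.*

*(ii) If $U$ is a pocket with a port $o$, then $\sigma(x)\ge\gamma/2+d(x,o)$ for $x\in U$.*

*(iii) If $U$ is a pocket, then $\sigma(x)\ge\gamma/2+1$ for $x\notin U$.*

*Proof.* Fix $x$, and let $t^*$ be the largest time of an edge of $K$. As $K$ is bridgeless, $\tau_P\le t^*$ for all its threads. So $\gamma\le2t^*$ by Lemma 10(i).

Consider real $t\in(0,t^*)$ with $2t\notin\mathbb Z$. Let $K_t$ consist of the vertices of $K$ at distance less than $t$ from $x$ and the edges of $K$ of time less than $t$. A *stub* is a pair $(y,e)$ in which $y$ is a vertex of $K_t$ and $e$ is an edge of $K$ at $y$ that is not in $K_t$. A thread $P$ of $K$ is *exposed* if $t_P<t<\tau_P$. An exposed thread lies in $K_t$ but on no cycle of $K_t$.

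The two stubs of an edge exist for total time exactly 1, and $P$ is exposed for time $\beta_P(x)$. Define the *excess* of a component of $K_t$ as its number of stubs minus its number of exposed threads. Then $\sigma(x)$ is the integral over $t$ of the total excess.

*Claim.* A component $Y$ of $K_t$ with no exposed thread has excess at least 2. A component with an exposed thread and $p$ ports has excess at least $3-p$.

For the first statement, suppose that $Y$ misses a vertex of $U$. Then at least two edges of $K$ leave $V(Y)$, and each gives a stub. If $Y$ spans $U$, an edge of time $t^*$ gives two stubs.

For the second statement, let $Y$ have $s$ stubs and $j\ge1$ exposed threads. Removing the edges and inner vertices of these threads leaves $j+1$ connected parts. Each part contains a branch vertex, so at least three edges of $H$ leave it, by (6). Each such edge is a stub, an end of an exposed thread, or an edge leaving $U$ at a port. Hence $3(j+1)\le s+2j+p$, which proves the claim.

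In particular, every component has excess at least 1, and at least 2 unless it contains two ports.

(i) The excess is always at least 2, and it is at least 3 while $P$ is exposed. So $\sigma(x)\ge2t^*+\beta_P(x)$.

(ii) The component of $x$ always has excess at least 1. It has excess at least 2 while $t<d(x,o)$. So $\sigma(x)\ge t^*+d(x,o)$.

(iii) Give each vertex of $U$ a parent in $U$ that is one step closer to $x$, whenever there is one. Only a port can lack a parent. So $U$ is spanned by one or two trees rooted at ports. The part of each tree that lies in $K_t$ is connected or empty. Let $t_0$ be the least distance from $x$ to a root. Recall that every edge of the bridgeless graph $K$ lies on a fundamental cycle of any spanning tree.

Suppose there is one tree. Its fundamental cycles have length at most $2(t^*-t_0)$, so $\gamma/2\le t^*-t_0$. The second port is not in $K_t$ before time $t_0+1$. Hence $\sigma(x)\ge t^*-t_0+1\ge\gamma/2+1$.

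Suppose there are two trees. Join them by an edge of least possible time $t_1$. The path between the two roots in the resulting spanning tree has length at most $2(t_1-t_0)$. Its fundamental cycles therefore show that
$$\gamma/2\le(t^*-t_0)+(t_1-t_0).$$
For $t_0<t<t_1$, each component of $K_t$ has exactly one port. A root has no neighbour in $U$ closer to $x$, so both roots are within distance $t_1-\frac12$ of $x$. Thus there are two components for $t_1-\frac12<t<t_1$. We conclude that
$$\sigma(x)\ge2(t_1-t_0)+1+(t^*-t_1)\ge\gamma/2+1.\qquad∎$$

It remains to compare Lemmas 11 and 12.

*Proof of Theorem 2.* Suppose that $G$ has a cycle, and take $H$ and $U$ as above. We contradict the equality in (7).

First let $U=V(H)$. Then $\sigma(x)\ge\gamma$ for all $x$. If $y$ is the sink of a zigzag $P$, Lemmas 12(i) and 10(iii) give $\sigma(y)\ge g_P+g_P/2-2$. This is at least $\frac76g_P$, because $g_P\ge6$. So Lemma 11 gives
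$$\Delta(P)\le\sum_{x\in P^\circ}w(x)\sigma(x)$$
for every thread. The sets $P^\circ$ are disjoint, and the branch vertices contribute further positive terms to the right side of (7). This is a contradiction.

Now let $U$ be a pocket, and fix a port $o$. Put $f(x)=\gamma+d(x,o)$. Since $w(U)\le n/2$, Lemma 12 gives
$$\sum_{x\in V(H)}w(x)\sigma(x)\ \ge\ \frac{\gamma n}2+\sum_{x\in U}w(x)d(x,o)+\frac n2\ \ge\ \sum_{x\in U}w(x)f(x)+\frac n2.\tag{8}$$

Call a zigzag $P\subseteq K$ with sink $y$ *bad* if $\frac76g_P>f(y)$. By Lemma 11, every thread of $K$ that is not bad satisfies $\Delta(P)\le\sum_{x\in P^\circ}w(x)f(x)$. A bad zigzag exceeds this bound by at most $\frac n4+\frac12w(y)\le\frac n2$.

We claim that at most one zigzag is bad. A bad zigzag has $d(y,o)<\gamma/6$ and $g_P>\frac67\gamma$. Suppose that $P$ and $P'$ are both bad, with sinks $y$ and $y'$. Then $d(y,y')<\gamma/3<\frac7{18}g_P$, and so $2d(y,y')+1<g_P$.

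Let $v,v'$ be the sources of $P$, named so that some shortest path from $y$ to $y'$ starts with $yv'$. If $d(v,y')\le d(y,y')$, then $vy$ lies on a cycle of length at most $2d(y,y')+1$, which is impossible. Hence $y'\in R(vy)$. As $v'\in R(vy)$ too, Lemma 4 gives $w(y)>w(y')$. By symmetry $w(y')>w(y)$. This proves the claim.

The ports are not inner vertices of any thread. Therefore
$$\sum_{P\subseteq K}\Delta(P)<\sum_{x\in U}w(x)f(x)+\frac n2,$$
which contradicts (7) and (8). ∎

## 5 Conclusion

The two deviations behind the degree-two lemma prove the tree property for $\alpha\ge3n$, and they cannot prove it at $2.80n$. Allowing every deviation that sells at most one edge still leaves networks with cycles at $1.98n$. Any proof of the tree conjecture must therefore use deviations that sell at least two edges.

We have not determined the threshold for greedy equilibria. Its leading constant lies between $\frac{361}{182}$ and $3$. In particular, it is open whether the bound $\alpha>2n$ of [7] extends to them. By Theorem 1(c), a positive answer would have to depend on gains of constant size in the network built from the Heawood graph, where each agent's cost is linear in $n$.
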